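# STATIONARY POLICIES UNDER UNBOUNDED REWARDS: A SHORT PROOF OF HARRISON'S THEOREM

Claude

*Autonomous unpublished manuscript*

Discounted Markov decision processes with countably many states and actions are considered, under Harrison's condition that the expected change in reward over one period is bounded. Harrison proved that stationary $\varepsilon$-optimal policies exist, and that a stationary optimal policy exists if the action sets are finite. Both statements are derived here from one induction and one inequality between real numbers. No fixed point theorem, optimality equation, reduction to Markov policies or transformation to bounded rewards is used.

**1. Introduction.** For bounded rewards, the sufficiency of stationary policies in discounted problems goes back to Maitra [6] and Blackwell [1]. Harrison [2, Theorems 11(b) and 12] extended it to unbounded rewards whose expected increments are bounded. He estimates the growth of the expected rewards, approximates general policies by Markov ones, applies Banach's theorem in a specially chosen metric space, and uses a tail estimate to identify the fixed points with returns.

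Later treatments of unbounded rewards also rest on contractions. Lippman [4] and van Nunen and Wessels [12] use weighted norms. Ma, Stachurski and Toda [5] pass to the action values of Q-learning, which can be better behaved than state values. For bounded rewards, Light [3] gives a concise contraction proof. Ross [9, Chapter II] avoids Banach's theorem by proving the optimality equation directly, and Szepesvári [11] needs only one half of that equation.

The shortest earlier route to Harrison's theorem known to me combines such a proof with a change of rewards of the kind used by Porteus [8], now called potential shaping [7]. One adds to each reward the expectation of $\beta\Phi(t)-\Phi(s)$, where $s$ and $t$ are the current and next states and $\Phi(s)=(1-\beta)^{-1}\sup_a r(s,a)$. Written out in full, this route must show that the new rewards are bounded, telescope the returns, remove the boundary term by a growth estimate, and then prove the bounded theorem.

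The proof below keeps only the growth estimate, which is Harrison's idea and is reproved here, and the usual conditioning on the first step. The observation that makes the rest unnecessary is that *two policies need only be compared after they have taken the same first action*. The unbounded parts of their returns then cancel exactly, so the worst loss of a greedy stationary policy is a finite number. Discounting bounds this number in terms of itself, a device used for finite models by Singh and Yee [10]. Thus the ingredients are classical, and what is offered is their arrangement. (The descriptions of [8]–[11] are from memory.)

Section 2 sets out the model, and Sections 3 and 4 contain the entire proof. Section 5 recovers Harrison's accompanying results and discusses a point of integrability.

**2. Notation and assumptions.** The state space $S$ and the action sets $A_s$ are nonempty and countable. Action $a$ in state $s$ earns $r(s,a)$ and leads to state $t$ with probability $p(t\mid s,a)$. The discount factor is $\beta\in[0,1)$.

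A *policy* $\pi=\{q_1,q_2,\dots\}$ draws the $n$th action from a distribution $q_n(\cdot\mid s_1,a_1,\dots,s_n)$ on $A_{s_n}$. Its *continuation* after a first state $s$ and action $a$ is the policy $\pi^{sa}$ whose $n$th distribution, given a history $h$, is $q_{n+1}(\cdot\mid s,a,h)$. A *decision rule* $f$ selects an action $f(s)\in A_s$ for every $s$. The *stationary* policy $f^\infty$ always uses $f$, and so equals each of its continuations.

ASSUMPTIONS. There is a constant $d$ such that, for every state $s$, action $a\in A_s$ and decision rule $f$,

(i) $\sum_t p(t\mid s,a)\,|r(t,f(t))|<\infty$;

(ii) $\bigl|\sum_t p(t\mid s,a)\,r(t,f(t))-r(s,a)\bigr|\le d$;

(iii) $L(s)=\inf_{b\in A_s}r(s,b)$ and $U(s)=\sup_{b\in A_s}r(s,b)$ are finite.

Harrison also assumes that $U-L$ is bounded, remarking that this can be avoided with a more complicated metric. The present proof does not use that assumption.

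Let $v_n(\pi)(s)$ be the expected $n$th reward under $\pi$ from state $s$. Let $u_n(\pi)(s,a)$ be the expected $n$th reward when action $a$ is taken in $s$ and $\pi$ is started at the next state. Expectations are computed one stage at a time, so that $u_1(\pi)=r$ and

$$v_n(\pi)(s)=\sum_a q_1(a\mid s)\,u_n(\pi^{sa})(s,a),\tag{1}$$

$$u_{n+1}(\pi)(s,a)=\sum_t p(t\mid s,a)\,v_n(\pi)(t).\tag{2}$$

By the Fubini–Tonelli theorem, these iterated sums agree with the ordinary expectations whenever the latter exist (see Section 5). The corresponding returns are

$$V(\pi)=\sum_{n\ge1}\beta^{n-1}v_n(\pi),\qquad Q(\pi)=\sum_{n\ge1}\beta^{n-1}u_n(\pi).$$

A policy $\pi^*$ is *$\varepsilon$-optimal* if $V(\pi)(s)\le V(\pi^*)(s)+\varepsilon$ for all $\pi$ and $s$, and *optimal* if this holds with $\varepsilon=0$.

**3. Every policy has a finite return.** Put $C=\sum_{n\ge1}\beta^{n-1}(n-1)d=\beta d(1-\beta)^{-2}$.

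LEMMA 1. *The sums defining $u_n$, $v_n$, $Q$ and $V$ converge absolutely, as do those below. For all $\pi$, $s$ and $a$,*

$$\bigl|Q(\pi)(s,a)-(1-\beta)^{-1}r(s,a)\bigr|\le C,\tag{3}$$

$$V(\pi)(s)=\sum_a q_1(a\mid s)\,Q(\pi^{sa})(s,a),\tag{4}$$

$$Q(\pi)(s,a)=r(s,a)+\beta\sum_t p(t\mid s,a)\,V(\pi)(t).\tag{5}$$

PROOF. The number $v_1(\pi)(t)$ exists by (iii). It is an average of the rewards available in state $t$, so it lies between two of them:

$$r(t,f(t))\le v_1(\pi)(t)\le r(t,g(t))$$

for suitable decision rules $f$ and $g$. Applying (i) and (ii) to $f$ and $g$ shows that the sum for $u_2$ converges absolutely and that $|u_2-u_1|\le d$.

If the terms of an absolutely convergent average each change by at most $d$, the average remains absolutely convergent and changes by at most $d$. The weights in (1) and (2) do not depend on $n$. Hence, for all policies and arguments at once,

$$|u_{n+1}-u_n|\le d\ \Longrightarrow\ |v_{n+1}-v_n|\le d\ \Longrightarrow\ |u_{n+2}-u_{n+1}|\le d.$$

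By induction, $|u_n-r|\le(n-1)d$ and $|v_n-v_1|\le(n-1)d$. This gives (3), and also

$$\sum_n\beta^{n-1}|u_n|\le\frac{|r|}{1-\beta}+C,\qquad \sum_n\beta^{n-1}|v_n|\le\frac{|v_1|}{1-\beta}+C.$$

These two bounds are summable against the weights in (1) and (2) respectively. We may therefore multiply (1) by $\beta^{n-1}$ and (2) by $\beta^n$, sum over $n$, and exchange the order of summation. The results are (4) and (5). ∎

**4. Optimality of stationary policies.** Each of the three formulas in Lemma 1 supplies one step of the main argument.

THEOREM 2 (Harrison). *For every $\varepsilon>0$ some stationary policy is $\varepsilon$-optimal. If every $A_s$ is finite, some stationary policy is optimal.*

PROOF. Let $\varepsilon>0$, or let $\varepsilon=0$ if all the action sets are finite, and put $\delta=(1-\beta)\varepsilon$. By (3) and (iii), the function $Q^*(s,a)=\sup_\pi Q(\pi)(s,a)$ is bounded in $a$ for each $s$. We can therefore choose a decision rule $f$ with

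$$Q^*(s,a)\le Q^*(s,f(s))+\delta\qquad\text{for all }s\text{ and }a.$$

Let $D$ be the most that can be gained by abandoning $f$ after its first action:

$$D=\sup_{\pi,\,s}\,\bigl[\,Q(\pi)(s,f(s))-Q(f^\infty)(s,f(s))\,\bigr].$$

By (3), both terms in the bracket are within $C$ of the same number, so $0\le D\le 2C$.

By (4), $V(\pi)(s)\le Q^*(s,f(s))+\delta$ and $V(f^\infty)(s)=Q(f^\infty)(s,f(s))$. Subtracting,

$$V(\pi)-V(f^\infty)\le D+\delta\qquad\text{for every }\pi.\tag{6}$$

By (5), the bracket is $\beta$ times an average of $V(\pi)-V(f^\infty)$, so (6) gives

$$D\le\beta(D+\delta).$$

Since $D$ is finite, it follows that $D+\delta\le\delta/(1-\beta)=\varepsilon$. Now (6) says that $f^\infty$ is $\varepsilon$-optimal. ∎

**5. Further remarks.** The optimality equation and the computational results of [2] were not needed above, but they follow quickly. Let $V^*=\sup_\pi V(\pi)$, which is finite by Theorem 2. Write $\|\cdot\|$ for the supremum norm and $(g,\pi)$ for the policy that uses the decision rule $g$ once and then starts $\pi$. For functions $W$ with $\|W-V^*\|<\infty$, put

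$$TW(s)=\sup_a\Bigl[r(s,a)+\beta\sum_t p(t\mid s,a)\,W(t)\Bigr].$$

This is well defined by Lemma 1, because $W$ differs from some $V(f^\infty)$ by a bounded function.

COROLLARY 3. (a) *Among such functions $W$, the only fixed point of $T$ is $V^*$, and $\|T^nW-V^*\|\le\beta^n(1-\beta)^{-1}\|TW-W\|$.*

(b) *If $V(g,\pi)\ge V(\pi)$, then $V(g^\infty)\ge V(g,\pi)$.*

PROOF. (a) By Theorem 2, $V^*$ is a uniform limit of returns, so (5) gives

$$Q^*(s,a)=r(s,a)+\beta\sum_t p(t\mid s,a)\,V^*(t).$$

Formula (4) and its special case $V(g,\pi)(s)=Q(\pi)(s,g(s))$ give $V^*(s)=\sup_aQ^*(s,a)$. Thus $TV^*=V^*$, and consequently $\|TW-V^*\|\le\beta\|W-V^*\|$. The triangle inequality now gives $(1-\beta)\|W-V^*\|\le\|TW-W\|$. Both claims follow from these two inequalities.

(b) Let $M$ be the supremum over $s$ of

$$V(g,\pi)(s)-V(g^\infty)(s)=Q(\pi)(s,g(s))-Q(g^\infty)(s,g(s)).$$

It is finite by (3). The hypothesis gives $V(\pi)-V(g^\infty)\le M$, so $M\le\beta M$ by (5). Hence $M\le0$. ∎

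Harrison's space $B$ consists of the functions between $(1-\beta)^{-1}L-C$ and $(1-\beta)^{-1}U+C$. It contains $V^*$ by (3) and (4). When $U-L$ is bounded, all its members are at finite distance from $V^*$. His fixed point is therefore $V^*$, and Theorem 2 and Corollary 3 contain all of his Corollary 10 and Theorems 11 and 12.

Finally, the stagewise reading of expectations in Section 2 is needed because the assumptions of [2] do not make the $n$th reward integrable. Consider a process with one action in each state. From state $0$ it moves to state $k\ge1$ with probability $2^{-k}$. From $k$ it moves with equal probabilities to two absorbing states with rewards $2^k$ and $-2^k$. All other rewards are zero. Assumptions (i)–(iii) hold with $U=L$. Yet, starting from $0$, the positive and negative parts of the third reward both have infinite mean.

The iterated sums (1) and (2) exist in every case, and for Markov policies they are what Harrison's operators compute. Theorem 2 therefore holds with ordinary expectations whenever these exist, and with iterated expectations always.
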